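\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[table]{xcolor}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pop}{\mathrm{Pop}}

\title{A Short Proof That Drawing Competitive Districts Is NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An electoral district is \emph{competitive} if either party could plausibly win it. Chuang, Hanguir and Stein showed that maximizing the number of competitive districts is NP-hard, under both a vote-band measure and a swing-voter measure, even for two districts on a grid where a population-balanced plan is easy to find. We give a simpler proof. One direct reduction from Partition handles both measures. It does not depend on the population tolerance, and its analysis comes down to one inequality. The result holds for every fixed population tolerance $\eps<\frac12$ and every fixed band $\frac12\pm\delta$ with $\delta<\frac12$. As in the original, voter counts are written in binary. For irrational $\delta$, the reduction is preceded by a short binary search that also calls the solver.
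\end{abstract}

\section{Introduction}

A redistricting plan divides a state into connected districts of nearly equal population. Some jurisdictions also ask that the districts be \emph{competitive}, so that the map does not settle an election in advance. Connectivity and equal population already make the task NP-hard in general. To learn whether competitiveness adds a difficulty of its own, one must look at states where those two requirements are easy to meet.

Chuang, Hanguir and Stein~\cite{CHS} showed that it does, even for two districts on a rectangular grid. Their proof has two stages. Subset Sum is reduced to an auxiliary Fixed-Proportion Subset Problem, which is then encoded in a grid. Two heavy cells of the grid are sized according to the population tolerance, so that they cannot share a district and neither suffices for a district alone. The second stage is carried out twice, once for each measure of competitiveness.

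\subsection{Contributions}

We prove both hardness theorems of~\cite{CHS} by a single reduction from Partition. The idea is to \emph{put all the voters of one party in two cells}. A competitive district needs voters of both parties, so a plan with two competitive districts must separate these cells. This simplifies the argument in three ways.
\begin{enumerate}
\item Population bounds are not needed to keep the two cells apart, so the tolerance disappears from the construction.
\item The easy balanced plan may keep the two cells \emph{together}. The other cells then need not have equal populations, and the auxiliary problem, which served to equalize them, can be dropped.
\item The swing theorem is the case of a band of width zero, and needs no second construction.
\end{enumerate}
The only outside result we use is the NP-completeness of Partition.

\section{Related Work}

\paragraph{Competitiveness of districting plans.}
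Vote-band measures were studied by DeFord, Duchin and Solomon~\cite{DDS}. The swing measure and the theorems reproved here are due to Chuang et al.~\cite{CHS}. We keep their idea of placing the statewide vote share on the edge of the band, where it leaves no slack. Swamy, King and Jacobson~\cite{SKJ} show that bounding the largest vote margin is NP-complete for two districts in a general graph. Dharangutte et al.~\cite{DGHY} seek to cover as many voters as possible by districts within a vote band, without requiring equal populations. They derive hardness on trees and complete graphs from Subset Sum.

\paragraph{Computational complexity of redistricting.}
Becker et al.~\cite{BLLS} proved that max-min connected partitioning is NP-hard on grids with three rows. Kueng, Mixon and Villar~\cite{KMV} proved hardness of a fairness goal on instances where legal plans are easy to find. The construction closest to ours is that of Chatterjee et al.~\cite[Theorem~4]{CDPAS}, for minimizing the efficiency gap under exact population equality; see~\cite{CD} for extensions to other objectives and to approximate equality. Our grid has the same cell populations as theirs. The easy balanced plan and the padding for additional districts also appear in their proof. What we add is an assignment of votes under which competitiveness itself forces an exact split.

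\section{Preliminaries and Problem Formulation}

\subsection{Voting setting}

We use the model of~\cite{CHS}. A state is a graph $G$ whose vertices are called \emph{cells}. Each cell holds nonnegative integer numbers of Party~A voters, Party~B voters and swing voters, written in binary. For a set $D$ of cells, let $A(D)$, $B(D)$ and $S(D)$ be the three totals, and let $\Pop(D)$ be their sum. Every condition below is unaffected by scaling all counts by a common positive factor. We may therefore describe instances with rational counts and clear denominators at the end.

\subsection{Districtings and Competitive Districts}

A \emph{$d$-districting} partitions the cells into districts $D_1,\dots,D_d$. It is \emph{$\eps$-valid} if each district is connected and has population between $(1-\eps)\Pop(G)/d$ and $(1+\eps)\Pop(G)/d$. Throughout, we write
\[ \theta=\tfrac12-\delta \]
for the lower edge of the vote band $\frac12\pm\delta$.

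\begin{definition}
In a state with no swing voters, a district $D$ is \emph{$\delta$-vote-band competitive ($\delta$-VBC)} if its \emph{B-share} $B(D)/\Pop(D)$ lies in $[\theta,1-\theta]$.
\end{definition}

\begin{definition}
A district $D$ is \emph{swing} if $S(D)\ge|A(D)-B(D)|$.
\end{definition}

\subsection{Maximizing Competitive Districts}

\begin{definition}
Given $G$ and $d$, the problem \emph{$\delta$-VBC-Max$(\eps)$} asks for an $\eps$-valid $d$-districting with as many $\delta$-VBC districts as possible. The problem \emph{Swing-Max$(\eps)$} asks the same for swing districts.
\end{definition}

As usual for search problems, NP-hard means that an NP-complete problem can be decided in polynomial time with calls to a solver. Unless $\delta$ is irrational, we need only one call.

\section{Hardness Results}

Call an instance \emph{plain} if
\begin{itemize}
\item $G$ is a rectangular grid with at most three rows,
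\item $d=2$, and
\item the leftmost column holds exactly half of the population.
\end{itemize}
On a plain instance, cutting off the leftmost column gives a districting that is $\eps$-valid for every $\eps\ge0$.

\begin{thm}[Vote-Band Hardness]\label{thm:vbc}
For all fixed real $\eps,\delta\in[0,\frac12)$, the problem $\delta$-VBC-Max$(\eps)$ is NP-hard on plain instances.
\end{thm}

\begin{thm}[Swing Hardness]\label{thm:swing}
For all fixed real $\eps\in[0,\frac12)$, the problem Swing-Max$(\eps)$ is NP-hard on plain instances.
\end{thm}

These statements contain Theorems~1 and~2 of~\cite{CHS}, where $0<\eps<\frac16$ and $0<\delta<\frac12$.\footnote{We follow the definition of $\eps$-validity in~\cite{CHS}. The proofs there use the bounds $(\frac12\pm\eps)\Pop(G)$, which amount to a tolerance of $2\eps<\frac13$. Our range covers that reading too.} We reduce from the following NP-complete problem~\cite{Karp}.

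\begin{definition}[Partition]
Given positive integers $x_1,\dots,x_n$ with even sum $2W$, decide whether $\sum_{i\in I}x_i=W$ for some $I\subseteq\{1,\dots,n\}$.
\end{definition}

\begin{figure}[ht]
\centering
\renewcommand{\arraystretch}{1.6}
\newcommand{\sh}{\cellcolor{black!15}}
\begin{tabular}{|c|c|c|c|c|}
\hline
\sh 1\,A, 4\,B & \sh & \sh & \sh & \sh \\ \hline
 & \sh 1\,A & 2\,A & 3\,A & \sh 4\,A \\ \hline
1\,A, 4\,B & & & & \\ \hline
\end{tabular}
\caption{The state for $x=(1,2,3,4)$ and $\delta=0.1$, so that $W=5$ and $\theta=0.4$. Blank cells are empty. The shaded and unshaded districts each have six A voters and four B voters, and they encode the solution $1+4=2+3$.}
\label{fig:grid}
\end{figure}

\begin{proof}[Proof of Theorem~\ref{thm:vbc} for rational $\delta$]
Take a grid with three rows and columns $0,1,\dots,n$, as in Figure~\ref{fig:grid}.
\begin{itemize}
\item The top and bottom cells of column $0$ are the \emph{anchors}. Each has $W$ voters, of whom $2\theta W$ vote for B and the rest for A.
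\item For $i=1,\dots,n$, the middle cell of column $i$ has $x_i$ voters, all for A.
\item The remaining cells are empty.
\end{itemize}
Column $0$ holds $2W$ of the $4W$ voters, so the instance is plain.

\medskip\noindent
\textbf{Observation 1}: \emph{If $\sum_{i\in I}x_i=W$, then some valid plan has two $\delta$-VBC districts.}

Let $D_1$ consist of the top row and the middle cells of the columns in $I$, and let $D_2$ be the rest. Both are connected, since every middle cell touches the top row and the bottom row. Each has $2W$ voters and one anchor, and hence B-share $\theta$.

\medskip\noindent
\textbf{Observation 2}: \emph{If a valid plan has two $\delta$-VBC districts, then the $x_i$ in each sum to $W$.}

As $\theta>0$, both districts contain B voters, so they contain one anchor each. Let $y_j$ be the sum of the $x_i$ in $D_j$. The B-share of $D_j$ is
\begin{equation}\label{eq:key}
\frac{2\theta W}{W+y_j}\ \ge\ \theta,
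\end{equation}
so $y_j\le W$. Since $y_1+y_2=2W$, we get $y_1=y_2=W$.

\medskip
Thus the Partition instance has a solution if and only if, in the optimal plan returned by the solver, the $x_i$ in $D_1$ sum to $W$.
\end{proof}

If $\delta$ is irrational, no state with integer counts lies exactly on the edge of the band, in this construction or in that of~\cite{CHS}. Appendix~\ref{app:irr} completes Theorem~\ref{thm:vbc} in that case by rounding $\theta$ up.

\begin{proof}[Proof of Theorem~\ref{thm:swing}]
When there are no swing voters, a district is swing exactly when it is tied, that is, when it is $0$-VBC. Apply the reduction above with $\delta=0$.
\end{proof}

The extension in~\cite{CHS} to more districts follows by padding, as shown in Appendix~\ref{app:more}.

\begin{cor}[More than two districts]\label{cor:more}
Fix $\eps,\delta\in[0,\frac12)$ and integers $2\le k\le d$. Under either measure, it is NP-hard to decide whether a state (not necessarily a grid) has an $\eps$-valid $d$-districting with at least $k$ competitive districts. Hence it is NP-hard to produce such a plan or report that none exists.
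\end{cor}

\subsection{Discussion of Complexity Results}

Observation~2 uses neither connectivity nor population balance, beyond the fact that both districts have voters. In particular, the proof is the same whether or not diagonal neighbors count as adjacent. The middle cells no longer have equal populations, as they do in~\cite{CHS}, but the theorems there make no such requirement.

The absence of swing voters in Theorem~\ref{thm:swing} is a convenience. One can take $\delta=0$ and relabel all B voters as swing voters. A district is then swing exactly when these voters make up at least half of it, which is the only condition used in Observation~2.

Like the original reduction, ours starts from a weakly NP-complete problem and relies on the sharp edge of the band. It says nothing about polynomially bounded populations, or about plans that may miss the band by a fixed margin.

\section{Conclusion}

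When one party's voters sit in two identical cells and the state lies on the edge of the vote band, two competitive districts must have exactly equal populations, whatever tolerance is allowed. They must also separate those two cells. A balanced plan is trivial to find if the cells may stay together, while finding one that separates them is the Partition problem.

\appendix

\section{Further Proofs}

\subsection{Hardness for an irrational vote band}\label{app:irr}

\begin{proof}[Proof of Theorem~\ref{thm:vbc} for irrational $\delta$]
Build the same grid with $\theta$ replaced by a rational $\beta\le\frac12$ such that
\begin{equation}\label{eq:beta}
\theta<\beta<\theta\left(1+\frac1{2W}\right).
\end{equation}
The instance is still plain, and the districts of Observation~1 have B-share $\beta\in[\theta,\frac12]$. In Observation~2, inequality~\eqref{eq:key} becomes $W+y_j\le 2\beta W/\theta<2W+1$. Since $y_j$ and $W$ are integers, we again get $y_j\le W$.

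It remains to find $\beta$. The digits of $\delta$ need not be computable, so we use the solver to compare rationals with $\theta$. Fix rational constants $u<\theta<v$, close enough that $\eta=v-u$ satisfies $u-\eta\ge0$ and $v+\eta\le\frac12$. For a rational $z\in[u,v]$, form a $2\times2$ grid whose cells each have population $1$, with B-share $z-\eta$ in the left cells and $z+\eta$ in the right cells. With $d=2$ this instance is plain. As $\eps<\frac12$, every valid district has two cells.

The split into columns has exactly one competitive district, because $z-\eta<\theta<z+\eta\le\frac12$. Any other valid plan, such as the split into rows, has B-share $z$ in both districts. It therefore has two competitive districts if $z>\theta$, and none if $z<\theta$. So the solver returns the columns if and only if $z<\theta$.

Use this test to bisect $[u,v]$ a total of $\lceil\log_2(2W)\rceil$ times. The final interval contains $\theta$ and has length at most $\eta/(2W)<\theta/(2W)$. Its upper endpoint $\beta\le v$ satisfies~\eqref{eq:beta}, and all the rationals involved have $O(\log W)$ bits.
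\end{proof}

\subsection{Hardness for more districts}\label{app:more}

\begin{proof}[Proof of Corollary~\ref{cor:more}]
For $k=d=2$, Observations~1 and~2 show that a valid plan with two competitive districts exists exactly when the Partition instance has a solution. For irrational $\delta$, the decision problem also supplies the comparisons of Appendix~\ref{app:irr}, since the $2\times2$ grid has such a plan exactly when $z>\theta$.

Each of these grids has population $4W$ and a top left cell of population $W$, where we take $W=1$ for the $2\times2$ grid. For general $k$ and $d$, add $d-2$ cells of population $2W$, each adjacent only to the top left cell. Divide the voters equally between A and B in $k-2$ of them, and give the others only A voters. The ideal district population is still $2W$.

A connected district containing a new cell and any other cell must contain the top left cell. Its population would be at least $3W>(1+\eps)2W$. The valid $d$-districtings therefore consist of the $d-2$ new cells as singletons, together with any valid $2$-districting of the grid. Exactly $k-2$ singletons are competitive. So a plan has at least $k$ competitive districts if and only if both of its districts in the grid are competitive.
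\end{proof}

\end{document}
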